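# Momentum Benefits Non-IID Federated Learning by Only a Root: Tight Bounds for FedAvg-M and SCAFFOLD-M

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAvg-M and SCAFFOLD-M (Cheng et al., 2024) add momentum to local steps and have nonconvex rates that do not depend on data heterogeneity. Their analysis also lets the server multiply the averaged update by a large gain $\lambda$, whereas plain model averaging has $\lambda=1$. This paper determines what momentum achieves at a given gain.

With full participation and exact gradients, we obtain matching upper and lower bounds for every $\lambda\ge1$. Under plain averaging, FedAvg-M needs $\Theta(\varepsilon^{-3})$ rounds to find an $\varepsilon$-stationary point and FedAvg needs $\Theta(\varepsilon^{-4})$. With unlimited gain, both need $\Theta(\varepsilon^{-2})$. A single instance gives the lower bound for arbitrary schedules of local steps, learning rates up to $1/L$, and momentum, even schedules chosen with knowledge of the instance.

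When $S$ of $N$ clients participate, we show for constant parameters that bounded gain costs SCAFFOLD-M a factor $(N/(\lambda S))^{1/3}$ and SCAFFOLD a factor $(N/(\lambda S))^{1/2}$. Under plain averaging, both factors are tight for $S\ge\sqrt N$.

## 1 Introduction

Federated learning (FL) saves communication by letting clients take several gradient steps between synchronizations. When client data differ, these steps bias the averaged update. FedAvg (McMahan et al., 2017) tolerates this bias, while SCAFFOLD (Karimireddy et al., 2020) corrects it with control variables.

Cheng et al. (2024) showed that FedAvg with momentum attains the optimal nonconvex rate without any bound on heterogeneity. They also obtained a better rate for SCAFFOLD with momentum than was known for SCAFFOLD.

Two mechanisms are at work in these results. One is momentum. The other is the *server gain* $\lambda=\gamma/(\eta K)$, where $\gamma$ and $\eta$ are the global and local learning rates and $K$ is the number of local steps. With exact gradients, their FedAvg-M theorem takes $\lambda$ at least of the order of the number of rounds. Their CIFAR-10 experiments take $\lambda=1$. This leaves open how much momentum contributes, and whether a better analysis or schedule could give the same rates without a large gain.

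### 1.1 Main results and contributions

Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\zeta_0$ the heterogeneity at the initial point. Put
$$T=L\Delta/\varepsilon^2,\qquad Z=T+\zeta_0/\varepsilon .$$

First, under **full participation**:

- Momentum reduces the overhead $Z/\lambda$ of FedAvg to $\sqrt{Z/\lambda}$ (Theorem 1).
- Neither overhead can be improved by scheduling (Theorem 2). In particular, the noiseless rate of Cheng et al. requires $\lambda\gtrsim Z$, with or without momentum.

Second, under **partial participation**:

- With enough gain, SCAFFOLD without momentum attains the rate proved for SCAFFOLD-M (Theorem 3).
- With bounded gain, momentum turns a square root of $N/(\lambda S)$ into a cube root, and no constant tuning does better (Theorems 3 and 4).

**Table 1.** Rounds to reach $\varepsilon$-stationarity with all clients and exact gradients.

| Algorithm | Gain at most $\lambda$ | $\lambda=1$, $\zeta_0=0$ |
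|---|---|---|
| FedAvg-M (Cheng et al., 2024) | $O(T)$ if $\lambda\gtrsim Z$ | not covered |
| FedAvg (Thms. 1, 2) | $\Theta(T(1+Z/\lambda))$ | $\Theta(T^2)$ |
| FedAvg-M (Thms. 1, 2) | $\Theta(T(1+\sqrt{Z/\lambda}))$ | $\Theta(T^{3/2})$ |

**Table 2.** Coefficient of $L\Delta/R$ after $R$ rounds with $S$ of $N$ clients and exact gradients, up to constants.

| Algorithm | Upper bound | Lower bound |
|---|---|---|
| SCAFFOLD (Karimireddy et al., 2020) | $(N/S)^{2/3}$ | – |
| SCAFFOLD-M, large gain (Cheng et al., 2024) | $1+N^{2/3}/S$ | – |
| SCAFFOLD (Thms. 3, 4) | $1+N^{2/3}/S+(\frac N{\lambda S})^{1/2}$ | $1+(\frac N{\lambda S})^{1/2}$ |
| SCAFFOLD-M (Thms. 3, 4) | $1+N^{2/3}/S+(\frac N{\lambda S})^{1/3}$ | $1+(\frac N{\lambda S})^{1/3}$ |

### 1.2 Related work

**Lower bounds in FL.** Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for FedAvg on convex problems with constant learning rates. Tovmasyan et al. (2026) obtain sharp rates for SCAFFOLD under Hessian similarity, and show that sampling can limit the benefit of local steps. These bounds do not cover client momentum. The nonconvex bound of Patel et al. (2022) covers all distributed zero-respecting methods, but gives only $\Omega(T)$ rounds with exact gradients. Our instance builds on the chain idea of Carmon et al. (2020).

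**FL with unbounded heterogeneity.** Huang et al. (2023) and Wang et al. (2026) analyze FedAvg when every client objective is bounded below. Like Cheng et al., we require this only of the average, and our lower bounds use that freedom.

**FL with momentum.** FedAvg-M is the FedCM method of Xu et al. (2021). It is known that unlimited gain lets FedAvg imitate minibatch SGD (Woodworth et al., 2020), and that outer momentum acts like a larger outer learning rate (Khaled et al., 2025). We determine how far momentum can substitute for gain. Zaccone et al. (2025) show that momentum does not remove heterogeneity under cyclic participation. The obstruction here appears even when every client is present. Our upper bounds use the standard auxiliary sequence for momentum (see Yu et al., 2019) and the bound on heterogeneity along the trajectory from Cheng et al.

## 2 Problem setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ from a point $x^0$ with $f(x^0)-\inf f\le\Delta$. The assumptions are those of Cheng et al.

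**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradient).** Client $i$ draws independent samples $\xi_i$, and $\nabla F(x;\xi_i)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

We write $\zeta_0^2$ for an upper bound on $\frac1N\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$, which is always finite. Heterogeneity is *bounded by $\zeta$* if this average is at most $\zeta^2$ at every point.

In round $r$, a uniformly random set $\mathcal S_r$ of $S$ clients starts from $x_i^{r,0}=x^r$. With $g^0=0$, the updates are
$$x_i^{r,k+1}=x_i^{r,k}-\eta\Big[\beta\big(\nabla F(x_i^{r,k};\xi_i^{r,k})-c_i^r+c^r\big)+(1-\beta)g^r\Big],\qquad 0\le k<K,$$
$$g^{r+1}=\frac1{\eta SK}\sum_{i\in\mathcal S_r}(x^r-x_i^{r,K}),\qquad x^{r+1}=x^r-\gamma g^{r+1},$$
where $c^r=\frac1N\sum_ic_i^r$.

FedAvg-M has $S=N$ and $c_i^r=0$. In SCAFFOLD-M, a sampled client replaces $c_i^r$ by the mean of its $K$ stochastic gradients. Setting $\beta=1$ gives FedAvg and SCAFFOLD. The symbol $\lesssim$ hides numerical constants.

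## 3 Limits of accelerating FedAvg with momentum

### 3.1 Upper bound

We track a floor $\beta_0\in[0,1]$ on $\beta$. The value $\beta_0=1$ forbids momentum, and $\beta_0=0$ allows any amount.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $T,\lambda\ge1$, and put $Z'=Z+\sigma/(\sqrt K\varepsilon)$. There are constant parameters with $\beta\ge\beta_0$ and $\gamma=\lambda\eta K$ for which FedAvg-M attains $\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\le\varepsilon^2$ with*
$$R\lesssim T\left(1+\frac{\sigma^2}{NK\varepsilon^2}+\sqrt{\frac{Z'}\lambda}+\frac{\beta_0Z'}\lambda\right).$$
*If heterogeneity is bounded by $\zeta$, this also holds with $Z=\zeta/\varepsilon$.*

### 3.2 Lower bound

**Algorithm.** To allow schedules, we write FedAvg-M with exact gradients in terms of the last averaged displacement $v^r$, where $v^0=0$:
$$x_i^{r,k+1}=x_i^{r,k}-h_r\nabla f_i(x_i^{r,k})+\frac{\mu_r}{K_r}v^r,\qquad v^{r+1}=\frac1N\sum_i(x_i^{r,K_r}-x^r),\qquad x^{r+1}=x^r+\lambda_rv^{r+1}.\tag{1}$$
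Constant parameters correspond to $h_r=\beta\eta$, $\mu_r=1-\beta$ and $\lambda_r=\gamma/(\eta K)$. A schedule is *admissible* if
$$K_r\ge2,\qquad 0\le h_r\le1/L,\qquad 0\le\mu_r\le1-\beta_0,\qquad 1\le\lambda_r\le\lambda .$$
It may depend on the instance in any way. Warm-up, restarts and undamped momentum are all allowed.

**Theorem 2.** *There are numerical constants $c,C>0$ with the following property. For all $N\ge2$, $\zeta_0\ge0$ and $L,\Delta,\varepsilon>0$ with $T\ge C$, there is an instance satisfying Assumption 1 such that, for every $\lambda\ge1$, every $\beta_0\in[0,1]$ and every admissible schedule, $\|\nabla f\|\ge2\varepsilon$ on the convex hull of $x^0,\dots,x^R$ whenever*
$$R\le cT\left(1+\sqrt{\frac Z\lambda}+\frac{\beta_0Z}\lambda\right).$$
*If $\zeta\ge200\varepsilon$, the same holds with $Z=\zeta/\varepsilon$ for an instance whose heterogeneity is bounded by $\zeta$.*

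Both theorems are proved in Appendix B.

**Comparison with Cheng et al.** For $\sigma=0$, their learning-rate conditions amount to $\lambda\gtrsim T$ and $\lambda\gtrsim\zeta_0/\varepsilon$. Theorem 2 shows that both are necessary. With plain averaging, the best rate for the squared gradient norm is $L\Delta/R^{2/3}$, even if all client gradients agree at $x^0$. Under bounded heterogeneity, the term $(L\Delta/R)^{4/5}\zeta^{2/5}$ is unavoidable for large $R$.

**Comparison with FedAvg.** With plain averaging, FedAvg needs $\Omega(L^2\Delta^2/\varepsilon^4)$ rounds for all $N,K\ge2$. It therefore loses linear speedup once $NK$ exceeds $\sigma^2/(L\Delta)$. Momentum restores linear speedup as $\varepsilon\to0$, because its overhead is only of order $\varepsilon^{-3}$.

**Intuition on the lower bound.** The iterates must first travel a distance of order $\Delta/\varepsilon$. This creates heterogeneity of order $L\Delta/\varepsilon=T\varepsilon$. They must then advance about $T$ coordinates, one after another.

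Heterogeneity pushes each client sideways into a region where the useful gradient is reversed. In units of $\varepsilon/L$, a round therefore adds only about $1/Z$ to the forward velocity of the current coordinate. Momentum can accumulate this into a displacement $\lambda j^2/Z$ over $j$ rounds, but each new coordinate starts at rest. The main difficulty is that a schedule can throw a coordinate far backward and try to exploit the rebound. Lemma 9 rules this out.

## 4 Limits of accelerating SCAFFOLD with momentum

### 4.1 Upper bound

As in Cheng et al., each $c_i^0$ is the mean of $B=\lceil NK/(SR)\rceil$ stochastic gradients at $x^0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\gamma=\lambda\eta K$ with $\lambda\ge1$. There is a numerical $c>0$ such that, if $\gamma L\le c\min\{\beta,S/N^{2/3}\}$ and $\beta\gamma^2L^2\le c\lambda S/N$, then SCAFFOLD-M satisfies*
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\lesssim\frac\Delta{\gamma R}+\frac{\gamma L\sigma^2}{SK}+\Big(\frac{\beta\gamma L}\lambda\Big)^2\frac{\sigma^2}K .$$

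For $\sigma=0$, take $\beta=\max\{\beta_0,\gamma L/c\}$ and the largest permitted $\gamma\le c/L$. The rate becomes
$$\frac{L\Delta}R\left(1+\frac{N^{2/3}}S+\Big(\frac N{\lambda S}\Big)^{1/3}+\Big(\frac{\beta_0N}{\lambda S}\Big)^{1/2}\right).$$

### 4.2 Lower bound

**Theorem 4.** *Let $N$ be even, $K\ge2$ and $R\ge5\frac NS\log\frac{2N}S$. Fix $\beta\in(0,1]$, $\eta>0$ with $\beta\eta\le1/L$, and $\gamma=\lambda\eta K$ with $\lambda\ge1$. These may depend on $R$. There is a one-dimensional quadratic instance, satisfying Assumption 1 with gap $\Delta$ and $\sigma=0$, on which SCAFFOLD-M has*
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\gtrsim\frac{L\Delta}R\left(1+\Big(\frac N{\lambda S}\Big)^{1/3}+\Big(\frac{\beta N}{\lambda S}\Big)^{1/2}\right).$$

Both theorems are proved in Appendix C. For $\lambda=1$ and $\sigma=0$, they match whenever $S\ge\sqrt N$.

**Comparison with SCAFFOLD.** Taking $\beta=1$ and $\lambda\ge N$ in Theorem 3, and tuning $\gamma$, gives
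$$\sqrt{\frac{L\Delta\sigma^2}{SKR}}+\frac{L\Delta}R\Big(1+\frac{N^{2/3}}S\Big).$$
This is the SCAFFOLD-M rate of Cheng et al., obtained without momentum. For exact gradients and no local steps, it corresponds to the minibatch SAGA bound of Reddi et al. (2016).

At $S\asymp N^{2/3}$, comparing the earlier upper bounds suggested a speedup of $N^{2/9}$ from momentum. With unlimited gain, both methods in fact have coefficient $\Theta(1)$. With plain averaging, the coefficients are $\Theta(N^{1/6})$ without momentum and $\Theta(N^{1/9})$ with it.

**Intuition on the cube root.** Small steps cost a factor $1/(\gamma L)$, and weak damping costs $1/\beta$. Control variables are about $N/S$ rounds old. Local steps feed their error back with the wrong sign, which destabilizes the method unless $\beta\gamma^2L^2\lesssim\lambda S/N$.

## 5 Conclusion

Momentum gives a polynomial advantage when the server gain is bounded, but it cannot replace a large gain.

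Our results have the following limits:

- We do not prove that the term $\sigma/\sqrt K$ in $Z'$, or the term $N^{2/3}/S$, is necessary.
- Theorem 4 concerns constant parameters and the averaged criterion used by Cheng et al.
- The lower bounds do not cover $\lambda<1$ or the variance-reduced variants.
- Some limit on amplification is indispensable, since unbounded $\lambda_r$ or $\mu_r$ lets (1) imitate gradient descent.

## A Preliminaries of proofs

Except in Appendix B.2, we rescale so that $L=1$. Put
$$\nu=\sigma^2/K,\qquad q=S/N,\qquad h=\beta\eta,\qquad \alpha=hK=\beta\gamma/\lambda .$$
Constants hidden in $\lesssim$ do not depend on the small constant $c$. All second moments below are finite, so small multiples of them can be absorbed.

Give every client a local trajectory in every round, independent of $\mathcal S_r$ given the past. Define
$$d^r=\frac1{SK}\sum_{i\in\mathcal S_r,k}\big(\nabla F(x_i^{r,k};\xi_i^{r,k})-c_i^r+c^r\big),\qquad \bar d^r=\frac1{NK}\sum_{i,k}\nabla f_i(x_i^{r,k}),\qquad n^r=d^r-\bar d^r .$$
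The $n^r$ are martingale differences, and $g^{r+1}=(1-\beta)g^r+\beta d^r$. The sequence $\tilde x^r=x^r-\frac{\gamma(1-\beta)}\beta g^r$ satisfies $\tilde x^0=x^0$ and $\tilde x^{r+1}=\tilde x^r-\gamma d^r$.

With $\overline{\mathbb E}=\frac1R\sum_{r<R}\mathbb E$, let
$$\mathcal G=\overline{\mathbb E}\|\nabla f(x^r)\|^2,\qquad U=\frac1{NK}\sum_{i,k}\overline{\mathbb E}\|x_i^{r,k}-x^r\|^2,\qquad Y=\mathcal G+U,$$
$$W=\overline{\mathbb E}\|n^r\|^2,\qquad X=\overline{\mathbb E}\|\tilde x^r-x^r\|^2,\qquad V=\frac1N\sum_i\overline{\mathbb E}\|\nabla f_i(x^r)-c_i^r+c^r-\nabla f(x^r)\|^2 .$$
Smoothness gives $\overline{\mathbb E}\|\bar d^r-\nabla f(x^r)\|^2\le U$, so $\overline{\mathbb E}\|\bar d^r\|^2\le2Y$.

**Lemma 5.** *If $\eta K\le\gamma\le c\beta$ and $c$ is small enough, then $X\lesssim c^2Y+\gamma W$ and*
$$Y\lesssim\frac\Delta{\gamma R}+\gamma W+\alpha^2(V+\nu).$$

*Proof.* Expand $g^r=\beta\sum_{j<r}(1-\beta)^{r-1-j}(\bar d^j+n^j)$. Jensen's inequality for the $\bar d^j$ and orthogonality of the $n^j$ give $\overline{\mathbb E}\|g^r\|^2\lesssim Y+\beta W$. Multiplying by $(\gamma/\beta)^2$ bounds $X$.

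Apply the descent inequality along $\tilde x^r$. The term $\langle\nabla f(\tilde x^r),n^r\rangle$ has mean zero, and
$$\langle\nabla f(\tilde x^r),\bar d^r\rangle\ge\tfrac12\|\nabla f(x^r)\|^2-\tfrac32\|\tilde x^r-x^r\|^2-\tfrac32\|\bar d^r-\nabla f(x^r)\|^2 .$$
Telescoping gives $\mathcal G\lesssim\Delta/(\gamma R)+X+U+\gamma(Y+W)$.

Next,
$$\begin{aligned}x^r-x_i^{r,k}={}&\eta k(1-\beta)g^r+hk\big(\nabla f_i(x^r)-c_i^r+c^r\big)\\&+h\sum_{j<k}\big(\nabla f_i(x_i^{r,j})-\nabla f_i(x^r)\big)+h\sum_{j<k}\big(\nabla F(x_i^{r,j};\xi_i^{r,j})-\nabla f_i(x_i^{r,j})\big).\end{aligned}$$
The terms of the last sum are orthogonal. Since $\alpha\le\gamma\le c$,
$$U\lesssim\gamma^2\overline{\mathbb E}\|g^r\|^2+\alpha^2(Y+V+\nu)\lesssim c^2Y+\gamma W+\alpha^2(V+\nu).$$
Add the bounds on $\mathcal G$ and $U$, and absorb $O(c)Y$. ∎

## B FedAvg with momentum

### B.1 Proof of Theorem 1

Here $W\le\nu/N$. From $x^r-x^0=-\gamma\sum_{j<r}(1-(1-\beta)^{r-j})d^j$ we get
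$$V\lesssim\zeta_0^2+\overline{\mathbb E}\|x^r-x^0\|^2\lesssim\zeta_0^2+\gamma^2R^2Y+\gamma^2RW .$$
If $\gamma\le c\beta$ and $\alpha\gamma R\le c$, Lemma 5 therefore yields
$$Y\lesssim\frac\Delta{\gamma R}+\frac{\gamma\nu}N+\alpha^2(\zeta_0^2+\nu).\tag{2}$$

Let $1/\gamma$ be $C_1$ times the parenthesis in the theorem, with $C_1\ge1/c$. Set $\beta=\max\{\beta_0,\gamma/c\}$ and $R=\lceil C_2T/\gamma\rceil$, with $C_2\ge1$. Then $\alpha Z'\le2/C_1$. Since $T\le Z'$, also $\alpha\gamma R\le4C_2/C_1$.

The right side of (2) is $O(\varepsilon^2(1/C_2+1/C_1))$. Choose $C_2$ large, and then $C_1$ large.

Under bounded heterogeneity $V\le\zeta^2$. Then (2) holds with $\zeta$ in place of $\zeta_0$ and without the condition on $\alpha\gamma R$, and the same tuning applies. ∎

### B.2 Proof of Theorem 2

Write $[u]=\min\{1,\max\{0,u\}\}$, $H(u)=\int_0^u[s]\,ds$ and $\Psi(u)=3[u]^2-2[u]^3$. The variable is $x=(y,w)$, with $y=(y_0,\dots,y_m)$ and $w\in\mathbb R^2$. Define
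$$G(y)=H(7-y_0)+\sum_{t=1}^m\Big\{H(-2-y_t)+\Psi(y_{t-1}-4)\big(H(7-y_t)-H(-2-y_t)-9\big)\Big\},$$
$$Q(y)=\sum_{t=1}^m\Big\{H(-y_t)+\Psi(y_{t-1}-3)\big(H(2-y_t)-H(-y_t)\big)\Big\},\qquad \omega(w)=\sqrt{1+\|w\|^2}-1,$$
$$\Phi(Q,\omega)=\begin{cases}3\omega-2Q,&Q\le\omega,\\(2\omega-Q)^2/\omega,&\omega<Q<2\omega,\\0,&Q\ge2\omega.\end{cases}$$

Let $e_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$, so that $\sum_ie_i=0$. For $Z_0\ge0$ and $\kappa\in\{0,1\}$, set
$$f=G+\Phi(Q,\omega),\qquad f_i=f-\big(Z_0+\kappa(y_0+m)\big)\langle e_i,w\rangle .$$
The initial point has $y_0=-m$ and all other coordinates zero. Put $\bar Z=Z_0+\kappa m$. Until the final rescaling, assume $\bar Z\ge100$ and $h_r\le1/4$.

**Lemma 6.** *Each $f_i$ is $\ell$-smooth for a numerical $\ell\ge4$, and the initial gap is at most $17m$. The heterogeneity equals $Z_0$ at the initial point, and everywhere if $\kappa=0$. If $y_m\le3$, then $\|\nabla f(y,0)\|\ge1$.*

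*Proof.* The factors multiplying $\Psi$ are bounded and have bounded, Lipschitz derivatives. Each coordinate occurs in at most two summands. Hence $G$ and $Q$ are $O(1)$-smooth, and so is $\omega$. Since $Q,\omega\ge0$, smoothness gives $\|\nabla Q\|^2+\|\nabla\omega\|^2\lesssim Q+\omega$.

Away from $(0,0)$, $\Phi$ is continuously differentiable, with $\Phi_Q\in[-2,0]$ and $\Phi_\omega\in[0,3]$. These derivatives are locally Lipschitz with constant $O(1/(Q+\omega))$. Thus $\Phi_Q\nabla Q+\Phi_\omega\nabla\omega$ is locally $O(1)$-Lipschitz wherever $Q+\omega>0$.

On the closed set $\{Q+\omega=0\}$, the gradient of $\Phi(Q,\omega)$ exists, vanishes and is continuous. Splitting a segment at its first and last points in this set gives a global Lipschitz bound. The remaining term of $f_i$ is $1$-smooth.

We have $f\ge G\ge-9m$ and $f(x^0)\le m+7$. The claims about heterogeneity follow by differentiating $f_i-f$. Finally, $f(y,0)=G(y)$, and the first index $t$ with $y_t<5$ has $\partial_tG\le-1$. ∎

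For $t\ge1$, let $\varphi_t=-\partial f_i/\partial y_t$, which does not depend on $i$.

**Lemma 7.** *For $t\ge1$:*

1. *If $y_{t-1}\le3$ and $y_t=0$, then $\varphi_t=0$.*
2. *If $y_t\ge2$, then $\varphi_t\ge0$. If $y_t\in[2,6]$, then $\varphi_t\ge\Psi(y_{t-1}-4)$, with equality for $y_t\in[2,3]$.*
3. *If $y_t\le3$, then $\varphi_t\le1$, and $\varphi_t>0$ requires $y_{t-1}>4$ or $y_t<-2$.*
4. *If $y_t\le1$ and $Q\le\omega$, then $\varphi_t\le0$. If in addition $y_{t-1}\ge4$ or $y_t\le-1$, then $\varphi_t\le-1$.*

*Proof.* With the convention $\Phi_Q(0,0)=-2$, differentiation gives $\varphi_t=A_t+\Phi_QB_t+C_t$, where
$$A_t=(1-\Psi(y_{t-1}-4))[-2-y_t]+\Psi(y_{t-1}-4)[7-y_t],$$
$$B_t=(1-\Psi(y_{t-1}-3))[-y_t]+\Psi(y_{t-1}-3)[2-y_t].$$
The term $C_t$ comes from $\Psi'(y_t-4)$ and $\Psi'(y_t-3)$ in the summands of index $t+1$. It is nonnegative and vanishes unless $3<y_t<5$. This gives parts 1–3.

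In part 4, $\Phi_Q=-2$. Under the additional condition $B_t=1$, and otherwise $A_t=0$. ∎

By symmetry and induction, $x^r$ and $v^r$ have zero $w$-component. Moreover, $x_i^{r,k}=(y^{r,k},\varrho^{r,k}e_i)$ with $y^{r,k}$ and $\varrho^{r,k}$ independent of $i$. We have $\varrho^{r,0}=0$, and a local step updates
$$\varrho\leftarrow\varrho+h_r\Big(Z_0+\kappa(y_0+m)-\Phi_\omega\frac\varrho{\sqrt{1+\varrho^2}}\Big).\tag{3}$$

Call the points $y^{r,k}$, $0\le k\le K_r$, listed in lexicographic order, the *trajectory*. Since $-\partial f_i/\partial y_0\ge\kappa\varrho$ and $h_r\Phi_\omega\le3/4$, induction shows that $\varrho\ge0$ and that $y_0$ never decreases along the trajectory. By (3), a local step taken at $y_0>3$ increases $\varrho$ by at least $h_r(\bar Z-3)$.

**Lemma 8.** *Once $y_t>3$, the quantity $\min\{y_t,5\}$ never decreases along the trajectory. For $t\ge1$, the coordinate $y_t$ is zero up to and including the first point at which $y_{t-1}>3$.*

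*Proof.* The second claim follows from Lemma 7(1). We prove the first by induction on $t$, the case $t=0$ being known. By the induction hypothesis, $\Psi(y_{t-1}-4)$ never decreases along the trajectory.

First, $y_t^r>2$ implies $v_t^r\ge0$. This is clear if $y_t^{r-1}\le2$. Otherwise it follows by induction on $r$ and Lemma 7(2).

In a round with $v_t^r\ge0$, Lemma 7(2) shows that $y_t$ does not decrease after reaching $2$.

In a round with $v_t^r<0$, we have $y_t^r\le2$. Put $\iota=\mu_rv_t^r/K_r\le0$, and suppose step $k$ is the first to take $y_t$ above $3$. Its increment is at most $1/4$, so $y_t^{r,k}\in[2,3]$ and
$$\iota+h_r\Psi(y_{t-1}^{r,k}-4)>0 .$$
Later increments in this round are therefore positive while $y_t\in[2,6]$. They are at least $\iota>-1/4$ while $y_t>6$.

Finally, if $y_t^{r,K_r}>3$, then $v_t^{r+1}\ge0$ in either case. Hence $y_t^{r+1}=y_t^{r,K_r}+(\lambda_r-1)v_t^{r+1}\ge y_t^{r,K_r}$. ∎

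Let $r_t$ be the first round that contains a trajectory point with $y_t>3$, or $\infty$ if there is none.

**Lemma 9.** *For $2\le t\le m$, we have $r_t\ge r_{t-1}+n$, where*
$$n=1+\left\lfloor\max\left\{\sqrt{\frac{\bar Z}{160\lambda}},\frac{\beta_0\bar Z}{160\lambda}\right\}\right\rfloor .$$

*Proof.* Assume $r_{t-1}<\infty$, and consider round $r=r_{t-1}+j$ with $0\le j<n$. Put
$$D=\max_{s\le r}(-y_t^s)\ge0,\qquad \delta=\frac{2D+5}{\bar Z-3},\qquad J_k=h_r\sum_{l<k}\varphi_t^{r,l},$$
where $\varphi_t^{r,l}$ is the value of $\varphi_t$ at local step $l$. Both $D$ and $\delta$ are nondecreasing in $j$. By (1),
$$y_t^{r,k}=y_t^r+\frac k{K_r}\mu_rv_t^r+J_k,\qquad v_t^{r+1}=\mu_rv_t^r+J_{K_r}.\tag{4}$$
We prove, by induction on $(j,k)$, that
$$J_k\le\max\{2\delta,\tfrac14\},\qquad J_{K_r}\le2\delta,\tag{5}$$
$$y_t^{r,k}\le\tfrac12-\tfrac9{10}D.\tag{6}$$
The lemma follows from (6).

*Step 1: (5) up to the current point implies (6) there.* Let $b=\min\{j,1/\beta_0\}$, with $1/0=\infty$. The choice of $n$ gives $\lambda jb\le\bar Z/160$.

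Both $y_t$ and $v_t$ vanish at the start of round $r_{t-1}$. By (4) and (5), $v_t^s\le2\delta b$ for all $s\le r$. The value $-D$ was attained at most $j$ rounds earlier, so $y_t^r\le-D+2\delta\lambda jb$. Using (4) again, together with $\bar Z\ge100$,
$$y_t^{r,k}\le-D+2\delta(1+2\lambda jb)+\tfrac14\le-D+\frac{2D+5}{20}+\tfrac14 .$$
This is (6).

*Step 2: far steps make no forward contribution.* Let $k_1$ be the first index in this round with $y_0^{r,k_1}>3$. Steps before $k_1$ have $\varphi_t=0$. If $k_1\ge1$, Lemma 8 gives $y_1=\dots=y_m=0$ at index $k_1$. Since $t\ge2$, we then have $\varphi_t=0$ at that index too.

Call step $k$ *far* if $(k-k_1)h_r\ge\delta$. At a far step, $\omega\ge\varrho-1\ge2D+4$. We claim that, given (6) up to a far step $k$,
$$J_{k+1}\le\max\{J_k,0\}.\tag{7}$$

If $y_{t-1}$ has not yet exceeded $3$, then $\varphi_t=0$. If $J_k<-1$, then (7) follows from $\varphi_t\le1$.

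In the remaining case, $y_s>3$ for all $s<t$ and $y_s=0$ for all $s>t$, by Lemma 8. Only the $t$-th summand of $Q$ can be nonzero. Also $v_t^r\ge-D-1$, since it is zero for $j=0$ and equals $(y_t^r-y_t^{r-1})/\lambda_{r-1}$ otherwise. Hence (4) gives $y_t^{r,k}\ge-2D-2$, and
$$Q\le H(2-y_t^{r,k})\le2D+4\le\omega .\tag{8}$$
Lemma 7(4) now proves (7).

*Step 3: (6) at earlier points implies (5).* If $h_r\le\delta$, the steps that are not far contribute at most $\delta+h_r\le2\delta$ in total, and (7) proves (5).

Suppose $h_r>\delta$, so that every step after $k_1$ is far. If $\varphi_t^{r,k_1}\le0$, then $J_k\le0$ throughout the round.

Otherwise $k_1=0$ and $0<J_1\le h_r\le1/4$. By Lemma 7(3), one of two cases holds:

- If $y_{t-1}^{r,0}>4$, then Lemma 8 gives $y_{t-1}^{r,1}>4$.
- If $y_t^{r,0}<-2$, then $D>2$, and (6) gives $y_t^{r,1}\le-1$.

Step $1$ exists because $K_r\ge2$, and (8) holds there. Lemma 7(4) gives $\varphi_t^{r,1}\le-1$. Thus $J_2\le0$, and (7) gives $J_k\le0$ for all $k\ge2$. This proves (5). ∎

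*Proof of Theorem 2.* By Lemma 9, $y_m^r\le3$ for all $r<(m-1)n$. By Lemma 6, $\|\nabla f\|\ge1$ on the convex hull of these iterates.

Take $m=\lfloor T/(68\ell)\rfloor$, replace $f_i(x)$ by
$$\frac{4\ell\varepsilon^2}Lf_i\Big(\frac{Lx}{2\ell\varepsilon}\Big),$$
and rescale the initial point accordingly. The new functions are $L$-smooth, the gap is at most $\Delta$, and gradients are multiplied by $2\varepsilon$. A step size of at most $1/L$ corresponds to a normalized step size of at most $1/\ell\le1/4$.

For the first claim, take $\kappa=1$ and $Z_0=\zeta_0/(2\varepsilon)$. For the second, take $\kappa=0$ and $Z_0=\zeta/(2\varepsilon)$. If $C$ is large, then in both cases $\bar Z\ge100$, $\bar Z\asymp Z$ and $m-1\asymp T$. ∎

## C SCAFFOLD with momentum

### C.1 Proof of Theorem 3

**Lemma 10.** *Under the conditions of Theorem 3, let $\Xi=\nu+(1+\gamma^2/q^2)Y$. Then $V\lesssim\Xi$ and $W\lesssim\Xi/S$.*

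*Proof.* Given all local trajectories, $d^r$ is the mean of $S$ client vectors sampled without replacement. Its conditional variance is at most $1/S$ times their mean squared distance from $\nabla f(x^r)$. Its conditional mean differs from $\bar d^r$ by a vector with second moment at most $\nu/N$. Hence
$$W\lesssim(\nu+U+V)/S.\tag{9}$$

Let $o_i^r$ be the value of $\tilde x$ in the last round before $r$ in which client $i$ was sampled, or $x^0$ if there is none. Put
$$\mathcal A_r=\frac1N\sum_i\mathbb E\|c_i^r-\nabla f_i(o_i^r)\|^2,\qquad \mathcal B_r=\frac1N\sum_i\mathbb E\|\tilde x^r-o_i^r\|^2 .$$
Bounding a variance by a second moment and using smoothness, $V\lesssim X+\frac1R\sum_{r<R}(\mathcal A_r+\mathcal B_r)$.

Each client is sampled with probability $q$, independently of its trajectory. Therefore
$$\mathcal A_{r+1}\le(1-q)\mathcal A_r+3q\Big(\nu+\frac1{NK}\sum_{i,k}\mathbb E\|x_i^{r,k}-x^r\|^2+\mathbb E\|\tilde x^r-x^r\|^2\Big).$$
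Since $\mathcal A_0\le\sigma^2/B\le qR\nu$, the time average of $\mathcal A_r$ is $O(\nu+U+X)$.

Write $u_i=\tilde x^r-o_i^r$ and $I_i=\mathbf 1\{i\in\mathcal S_r\}$. Then $\tilde x^{r+1}-o_i^{r+1}=(1-I_i)u_i-\gamma d^r$. Because $\mathbb E\langle u_i,n^r\rangle=0$, the cross term satisfies
$$-2\gamma\,\mathbb E\big[(1-I_i)\langle u_i,d^r\rangle\big]\le\mathbb E\Big[\frac q4\|u_i\|^2+\frac{4\gamma^2}q\|\bar d^r\|^2+I_i\Big(\frac14\|u_i\|^2+4\gamma^2\|n^r\|^2\Big)\Big].$$
It follows that
$$\mathcal B_{r+1}\le(1-q/2)\mathcal B_r+O(\gamma^2)\,\mathbb E\big[\|\bar d^r\|^2/q+\|n^r\|^2\big].$$
Since $\mathcal B_0=0$, the time average of $\mathcal B_r$ is $O(\gamma^2Y/q^2+\gamma^2W/q)$.

With the bound on $X$ in Lemma 5, we obtain $V\lesssim\Xi+(\gamma+\gamma^2/q)W$. The conditions give $(\gamma+\gamma^2/q)/S\le c+c^2$. Substituting (9) and absorbing proves both claims. ∎

*Proof of Theorem 3.* Lemmas 5 and 10 give $Y\lesssim\Delta/(\gamma R)+(\gamma/S+\alpha^2)\Xi$. The conditions imply $\alpha\le\gamma\le c$, $\gamma^3/(Sq^2)\le c^3$ and $\alpha\gamma/q\le c$. So the coefficient of $Y$ on the right is $O(c)$, and absorbing it finishes the proof. ∎

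### C.2 Proof of Theorem 4

Give half of the clients the objective $(a+\delta)x^2/2$ and the other half $(a-\delta)x^2/2$, where $a>0$, $\delta\ge0$ and $a+\delta\le1$. Start from $x^0=\sqrt{2\Delta/a}$ and write $x_r=\mathbb Ex^r/x^0$. By Jensen's inequality,
$$\frac1\Delta\sum_{r<R}\mathbb E|f'(x^r)|^2\ge\mathcal J:=2a\sum_{r<R}x_r^2 .$$

Define
$$p(u)=\frac1K\sum_{k<K}(1-hu)^k,\qquad p_\pm=p(a\pm\delta),\qquad \bar p=\frac{p_++p_-}2,\qquad \tilde p=\frac{p_--p_+}2 .$$
On $[-1,1]$, the function $p$ is positive, decreasing and convex, with $p(0)=1$. Also $p(a)\ge1-\alpha a$.

**Lemma 11.** *As formal power series, $\sum_rx_rz^r=M(z)/P(z)$, where*
$$D=1-z+q\bar pz,\qquad E=\bar pD-q\tilde p^2z=\bar p(1-z)+qp_+p_-z,$$
$$M=D-(1-\beta)zE-\lambda\alpha\delta\tilde pz,\qquad P=(1-z)M+\lambda\alpha azE .$$

*Proof.* Each round applies to the state a random linear map that is independent of the state. So we may take expectations, which we divide by $x^0$.

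Let $g_r$ denote the mean of $g^r$. Let $b_r$ be half the difference between the mean control variables of the two groups. Put $s_r=b_r-\delta x_r$ and $e_r=\beta ax_r+(1-\beta)g_r$. Then $g_0=s_0=0$.

The first local directions of the two groups have means $e_r\mp\beta s_r$. Each local step multiplies the direction by $1-h(a\pm\delta)$, so the averaged directions have means $p_\pm(e_r\mp\beta s_r)$. Their half-sum is $g_{r+1}$.

A sampled client changes its control variable by $1/\beta$ times its averaged direction, plus a term common to all clients. So $b_{r+1}-b_r$ is $q/\beta$ times the half-difference. Thus
$$g_{r+1}=\bar pe_r+\beta\tilde ps_r,\qquad s_{r+1}=(1-q\bar p)s_r+\gamma\delta g_{r+1}-\frac{q\tilde p}\beta e_r,\qquad x_{r+1}=x_r-\gamma g_{r+1}.\tag{10}$$

Let $\hat x=\sum x_rz^r$ and $\hat g=\sum g_{r+1}z^r$. Eliminating $s$ and using $\beta\gamma=\lambda\alpha$ gives $M\hat g=\beta aE\hat x$. Combine this with $(1-z)\hat x=1-\gamma z\hat g$. ∎

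*Proof of Theorem 4.* Put
$$A=\max\big\{(600\lambda q)^{-1/3},\ (\beta/(600\lambda q))^{1/2}\big\}.$$
We must find $a,\delta$ with $\mathcal J\gtrsim1+A$. The choice $a=1$, $\delta=0$ gives $\mathcal J\ge2$, so assume $A\ge8$. Then $600\lambda qA^2\le1$ and $R\ge1/q\ge A$.

*Case 1: $\gamma\le1/A$.* Take $\delta=0$ and $a=A/(2R)$. By (10) and induction, $0\le g_r\le a$ and $1-\gamma ar\le x_r\le1$ for $r\le R$. Hence $x_r\ge1/2$ and $\mathcal J\ge A/4$.

*Case 2: $\beta\le1/A$ and $\alpha\le1/A$.* Take $\delta=0$ and $a=1$. Then
$$x_{r+1}=(1+\mu-\chi)x_r-\mu x_{r-1},\qquad x_{-1}=x_0=1,$$
with $\mu=\bar p(1-\beta)\in[1-2/A,1]$ and $\chi=\bar p\beta\gamma>0$.

If $\chi>2(1+\mu)$, induction shows that $(-1)^rx_r$ is nondecreasing, so $\mathcal J\ge2R$.

Otherwise both characteristic roots $\rho_1,\rho_2$ lie in the closed unit disc. The Cayley–Hamilton theorem, applied to the $s$-th power of the companion matrix, gives
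$$x_{2s}-(\rho_1^s+\rho_2^s)x_s+\mu^s=0 .$$
For $1\le s\le A/4$ we have $\mu^s\ge1/2$, so $x_s^2+x_{2s}^2\ge1/20$. Summing over $s$ gives $\mathcal J\gtrsim A$.

*Case 3: $\lambda\alpha\ge8/q$.* Take $a=\delta=1/2$. Then $\bar p\ge1/2$ and $x_1=1-\lambda\alpha\bar p/2$. So $|x_1|\ge1/q$ and $\mathcal J\ge A$.

*Case 4: none of the above.* Put
$$\bar\delta=\min\Big\{\frac12,\frac1{8\alpha}\Big\},\qquad \Gamma=\lambda\alpha^2\bar\delta^2,\qquad a=\frac\Gamma{400\lambda\alpha}\le\bar\delta .$$
We first check that
$$\Gamma\ge72q(\beta+q).\tag{11}$$

- If $\alpha\ge1/4$, then $\Gamma\ge1/64\ge144q$.
- If $\alpha<1/4$ and $\beta>1/A$, then $\beta\ge q$. The definition of $A$ gives $\beta/(\lambda A^2)\ge600q$. Since $\gamma>1/A$, we get $\Gamma=\beta^2\gamma^2/(4\lambda)\ge150q\beta$.
- If $\alpha<1/4$ and $\beta\le1/A$, then $\alpha>1/A$, so $\Gamma\ge1/(4A^2)\ge150q$.

Let $\delta\in[0,\bar\delta]$. For $|u|\le a+\delta$ we have $\alpha|u|\le1/4$, so $(1-hu)^k\in[3/4,4/3]$ for $0\le k\le K$. Differentiating $p$ and using $K\ge2$ gives
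$$p_\pm\in[3/4,4/3],\qquad \alpha\delta/6\le\tilde p\le\alpha\delta .$$

Set $z_*=1-q\ge3/4$. Then $0<D(z_*)\le3q$ and $q/2\le E(z_*)\le4q$. We use the expansion
$$M=D\big(1-(1-\beta)z\bar p\big)+(1-\beta)q\tilde p^2z^2-\lambda\alpha\delta\tilde pz .$$

At $\delta=0$ it gives $M(z_*)>0$, and hence $P(z_*)>0$. At $\delta=\bar\delta$, convexity gives $\bar p\ge1-\alpha a$, so by (11),
$$\frac{P(z_*)}q\le3q(\beta+q+\alpha a)-\frac\Gamma{12}+4\lambda\alpha a\le\frac\Gamma{24}-\frac\Gamma{12}+\frac\Gamma{80}<0 .$$

By continuity, some $\delta\in(0,\bar\delta)$ has $P(z_*)=0$. For this $\delta$,
$$|M(z_*)|=\frac{\lambda\alpha az_*E(z_*)}q\gtrsim\Gamma\gtrsim q^2 .$$

Factor $P=(1-z/z_*)(1+\pi_1z+\pi_2z^2)$. The coefficients of $P$ are $O(\lambda)=O(1/q)$, and hence so are $\pi_1$ and $\pi_2$. Since $M$ has degree at most two, Lemma 11 gives
$$x_r+\pi_1x_{r-1}+\pi_2x_{r-2}=M(z_*)z_*^{-r}\qquad(r\ge2).$$

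Take $r=R-1$. One of these three iterates then has absolute value $\gtrsim q^3e^{qR}$. Moreover, (11) and $\lambda\alpha<8/q$ give $a\gtrsim q^3$. Since $qR\ge5\log(1/q)$,
$$\mathcal J\gtrsim q^9e^{2qR}\ge1/q\ge A .\qquad∎$$
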